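\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\rng}[1]{\lceil #1\rfloor}

\title{On the Length of Proofs that a Network Is Not Discrete Polymatroidal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A $k$-dimensional vector linear solution of a network gives a discrete polymatroid with $\rho_{max}=k$. The usual way to rule out such a solution is to derive a contradiction from the rank axioms and the integrality of the ranks. In this paper, it is shown that such a derivation can be doubly exponentially long, even if cases may be split on arbitrary integer linear combinations of ranks and all linear reasoning is free. For every fixed $k$ and infinitely many $n$, we construct a network with $n$ messages and coding edges in total which has a routing solution in every dimension above $k$, is not discrete polymatroidal with $\rho_{max}=k$, and needs $2^{2^{\Omega(n)}}$ cases in every such proof. Since $2^{2^{O(n)}}$ cases always suffice, this is optimal up to the constant in the top exponent. For $k=1$, the same lower bound is proved for networks which the algorithm of Muralidharan and Rajan constructs from representable discrete polymatroids with $\rho_{max}=2$. No complexity assumption is used.
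\end{abstract}

\section{Introduction and Background}
Network coding was introduced in \cite{Ah}. Dougherty, Freiling and Zeger defined matroidal networks in \cite{DFZ}, and by \cite{DFZ,KM}, scalar linear solvability over $\mathbb{F}_q$ amounts to being matroidal for a matroid representable over $\mathbb{F}_q$. Muralidharan and Rajan extended this to vector codes in \cite{MR}. There, $k$-dimensional solutions correspond to representable discrete polymatroids whose largest single-element rank $\rho_{max}$ is $k$. They also gave an algorithm, Algorithm~1 of \cite{MR}, which turns a representable discrete polymatroid into a vector linearly solvable network. Fractional solutions were treated in \cite{MR2}.

To show that a network has no solution of dimension $k$, one can often ignore representability. In Lemma~3 of \cite{MR}, a network built by Algorithm~1 is shown to have no scalar linear solution by excluding a few cases and then forcing a rank to equal $3/2$. The M-network of \cite{MEHK} was handled by such an argument in \cite{DFZ}. The networks of \cite{DR,CZ}, which are linearly solvable only in dimensions divisible by a given integer, are also analysed by combining linear inequalities with integrality.

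When no suitable discrete polymatroid exists, a finite argument of this kind is always available. This separates the question from representability in unbounded dimension, which is undecidable \cite{KY}. Certificates that no \emph{real} submodular function takes prescribed values were studied in \cite{BK}, but they make no use of integrality. We know of no earlier lower bound on the number of cases needed for a network.

We model these arguments by branch-and-bound trees with general disjunctions, also called stabbing planes \cite{SP}. They include cutting-plane proofs. The contributions of this paper are as follows:
\begin{itemize}
\item For every fixed $k$, there are networks with $n$ messages and coding edges which have routing solutions in all dimensions above $k$, are not discrete polymatroidal with $\rho_{max}=k$, and have no refutation with fewer than $2^{2^{\Omega(n)}}$ nodes (Theorem~\ref{thm:k}). An upper bound of $2(k+1)^{2^n}$ nodes holds whenever a refutation exists (Lemma~\ref{lem:upper}).
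\item For $k=1$, the same lower bound holds for outputs of Algorithm~1 on representable discrete polymatroids with $\rho_{max}=2$ (Theorem~\ref{thm:alg}). Thus the argument of \cite[Lemma~3]{MR} does not extend to a short argument for all non-matroidal outputs of that algorithm.
\item Both results come from a construction which embeds a symmetric integer program with about $2^m$ variables into the rank constraints of a network with $O(m)$ messages and coding edges (Theorem~\ref{thm:embed}). The embedding is affine with integer coefficients.
\end{itemize}

The hardness of the embedded program comes from the interpolation theorem of Gl\"aser and Pfetsch \cite{GP} and the circuit lower bound of Pudl\'ak \cite{Pu}. The new part is the embedding. Direct sums followed by truncations or free extensions make a rank depend on products of variables, which would destroy the reduction. We therefore arrange that every rank depends on a single local state.

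Several ingredients are borrowed. Independent perturbations of a uniform matroid at well-separated sets go back to Knuth \cite{Kn}. Addressing many bits by conditioning was used for nonlinear codes by Li \cite{Li}. Our basic network has the index coding form of \cite{ESG}, and the gadget of Section~V is adapted from the M-network and its generalization in \cite{DR}.

\textbf{\textit{Notations:}} As in \cite{MR}, $\rng{n}=\{1,\dots,n\}$ and $\epsilon_i$ is the $i^{\text{th}}$ unit vector. We write $S+e$ for $S\cup\{e\}$ and $\rho(S\mid T)$ for $\rho(S\cup T)-\rho(T)$, and omit braces around single elements. A set $T$ \emph{spans} $S$ if $\rho(S\mid T)=0$. The nullity of $S$ in a matroid with rank function $r$ is $|S|-r(S)$. Standard matroid terms follow \cite{Ox}.

\section{Preliminaries}
\subsection{Networks and Discrete Polymatroids}
All our networks have the shape produced by Algorithm~1 of \cite{MR}. Such a network $\N$ is described on a ground set $\rng{n}$, and $n$ is called its \emph{order}. The elements of a subset $\mathcal{S}$ are the messages. Every other element is a \emph{coding element} and has a set of \emph{parents} among the earlier elements. A \emph{demand} is a pair $(S,x)$, where $S\subseteq\rng{n}$ and $x\in\mathcal{S}\setminus S$.

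The graph has a node $i$ for each element $i$. If $i$ is a message, its input edge enters node $i$. Otherwise, the parents of $i$ feed a node $i'$, and the coding edge $i'\to i$ enters node $i$. For each demand $(S,x)$, the nodes in $S$ feed a receiver which demands $x$. A \emph{dependency} is a pair $(S,e)$ which is a demand, or in which $S$ is the set of parents of $e$.

\begin{definition}
The \emph{rank polytope} $\Pi_k(\N)$ consists of the real functions $\rho$ on the subsets of $\rng{n}$ which are nondecreasing and submodular and satisfy
\[
\rho(\emptyset)=0,\qquad \rho(i)\le k\ \text{ for all } i,\qquad \rho(\mathcal{S})=k|\mathcal{S}|,\qquad \rho(e\mid S)=0\ \text{ for all dependencies }(S,e).
\]
The network is \emph{$k$-polymatroidal} if $\Pi_k(\N)$ has an integer point.
\end{definition}

This is the notion in \cite{MR} of being discrete polymatroidal with respect to some $\D$ with $\rho_{max}(\D)=k$. Indeed, a mapping of the edges as in \cite{MR} gives an integer point on the edges entering the nodes $i$. Conversely, given an integer point, map every edge entering or leaving node $i$ to $i$. For $k=1$ we get the matroidal networks. By \cite[Theorem~1]{MR}, a network which is not $k$-polymatroidal has no $k$-dimensional linear solution over any finite field.

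A \emph{square} is a family $\{U,U+e,U+e',U+e+e'\}$. Monotonicity and submodularity need only be checked within squares. We also use the following known fact.

\begin{lemma}[\cite{Lo}]\label{lem:min}
If $f$ and $g$ are nondecreasing and submodular and $f-g$ is nondecreasing, then $\min(f,g)$ is nondecreasing and submodular.
\end{lemma}
\begin{IEEEproof}
Only submodularity for sets $S,T$ with the minimum attained by $f$ at $S$ and by $g$ at $T$ needs an argument. In that case,
\[
f(S)+g(T)\ge f(S\cap T)+f(S\cup T)-(f-g)(T)\ge f(S\cap T)+g(S\cup T).
\]
\end{IEEEproof}

\subsection{Refutations}
\begin{definition}
A \emph{refutation} of a polytope $\Pi$ is a rooted binary tree. The two edges below each internal node are labelled $c\cdot x\le\gamma$ and $c\cdot x\ge\gamma+1$, for some integer vector $c$ and integer $\gamma$. For every leaf, no real point of $\Pi$ satisfies all the labels on the path to that leaf. The \emph{size} of the refutation is its number of nodes.
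\end{definition}

A polytope with a refutation has no integer point. The coefficients are unrestricted, and the linear reasoning at a leaf costs nothing.

\begin{example}
The proof of \cite[Lemma~3]{MR} excludes the cases $\rho(5)=0$ and $\rho(8)=0$ and then obtains $\rho(\{2,5\})=3/2$. The last step is the split into $\rho(\{2,5\})\le1$ and $\rho(\{2,5\})\ge2$, so the whole proof is a refutation with a few nodes. More generally, rounding down the right side of a derived inequality is a split in which one branch closes at once. A cutting-plane proof with $s$ roundings therefore gives a refutation of size $2s+1$, however often it reuses its conclusions.
\end{example}

\begin{lemma}\label{lem:upper}
If a network $\N$ of order $n$ is not $k$-polymatroidal, then $\Pi_k(\N)$ has a refutation of size at most $2(k+1)^{2^n}$.
\end{lemma}
\begin{IEEEproof}
For each nonempty $S$, fix $e\in S$. The difference $\rho(S)-\rho(S\setminus e)$ lies in $[0,k]$, and we split on its $k+1$ integer values. At each leaf all ranks are fixed to integers, so the leaf is infeasible.
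\end{IEEEproof}

An affine map with integer coefficients and integer constant terms is called \emph{integral}.

\begin{lemma}\label{lem:pull}
If an integral affine map sends $\Pi$ into $\Pi'$, then every refutation of $\Pi'$ gives a refutation of $\Pi$ of the same size.
\end{lemma}
\begin{IEEEproof}
Substitute the map into the labels. The new labels are again integer splits, and a point of $\Pi$ at a leaf would map to a point of $\Pi'$ at that leaf.
\end{IEEEproof}

We use two published results. A \emph{monotone real circuit} has gates of fan-in at most two which compute arbitrary nondecreasing real functions. The first result is quasi-polynomial monotone interpolation, in a form weaker than the explicit bound of \cite{GP}.

\begin{lemma}[\cite{GP}]\label{lem:GP}
There is an absolute constant $C$ with the following property. Consider an integer system of encoding length $L$,
\[
A_1x+B_1z\le a_1,\qquad A_2y+B_2z\le a_2,\qquad \text{all variables in }[0,1],
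\]
where $B_1\le0$ and $B_2\ge0$ entrywise. If it has a refutation of size $s$, then there is a monotone real circuit with at most $2^{(\log Ls)^C}$ gates which, on a $0/1$ input $z$, outputs $1$ whenever the first subsystem has a $0/1$ solution $x$, and outputs $0$ whenever the second has a $0/1$ solution $y$.
\end{lemma}

\begin{lemma}[\cite{Pu}]\label{lem:Pu}
Let $\omega=\lfloor\frac18(r/\log r)^{2/3}\rfloor$. A monotone real circuit on $r$-vertex graphs which outputs $1$ on all $\omega$-cliques and $0$ on all complete $(\omega-1)$-partite graphs has $2^{\Omega((r/\log r)^{1/3})}$ gates.
\end{lemma}

Every large $\omega$ arises in Lemma~\ref{lem:Pu} from some $r\le\omega^2$. By adding isolated vertices, we see that a monotone real circuit on $\omega^2$-vertex graphs needs $2^{\Omega(\sqrt\omega)}$ gates to accept all graphs containing an $\omega$-clique and reject all $(\omega-1)$-colourable graphs.

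\section{A Hard System of Equations on the Cube}
A \emph{symmetry} of $\{0,1\}^m$ permutes the coordinates and complements some of them. A \emph{subcube} is obtained by fixing some, but not all, of the coordinates.

\begin{definition}
A \emph{scheme} $\Sigma$ of dimension $m$ consists of unknown \emph{arrays} $\varphi:\{0,1\}^m\to[0,1]$ and of \emph{rules}. A rule specifies a subcube $Q$, three arrays $\varphi_j$ (not necessarily distinct) and three symmetries $\pi_j$, and it requires
\[
\varphi_1(\pi_1t)+\varphi_2(\pi_2t)+\varphi_3(\pi_3t)=1\qquad\text{for all }t\in Q.
\]
Every array must occur in some rule. The polytope of solutions is denoted by $\Pi(\Sigma)$.
\end{definition}

\begin{lemma}\label{lem:scheme}
For every large $\lambda$, there is a scheme $\Sigma_\lambda$ of dimension $6\lambda+4$, with $O(1)$ arrays and rules, such that $\Pi(\Sigma_\lambda)$ has no integer point and all its refutations have size $2^{2^{\Omega(\lambda)}}$.
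\end{lemma}
\begin{IEEEproof}
Every Boolean relation is a projection of a conjunction of exactly-one-of-three constraints, with repeated variables allowed \cite{Sc}. So a fixed Boolean condition on values $\varphi(\pi t)$, imposed for all $t$ in a subcube, can be expressed by $O(1)$ rules and $O(1)$ new private arrays evaluated at $t$. We describe the scheme by such conditions.

Let $\omega=2^\lambda$. Write $t=(u,v,i,j)$, where $u,v$ have $2\lambda+1$ bits and $i,j$ have $\lambda+1$ bits, and read each of these four strings as an integer. A string is a \emph{leaf} if its leading bit is $1$. There are $\omega^2$ leaves $u$ and $\omega$ leaves $i$. On non-leaves, the maps $u\mapsto2u$ and $u\mapsto2u+1$ are given by symmetries: rotate the string, and in the second case also complement its last bit. The same holds for $i$.

An array is made independent of one of the four strings by requiring invariance under rotating that string and under complementing its last bit. We do this for each string not displayed as an argument below. Expressions such as $X(j,v)$ are obtained by a symmetry which exchanges strings.

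The first half of the scheme has arrays $X(i,u)$, $\Delta(i,j)$ and $X_*(u,v)$, with the conditions:
\begin{itemize}
\item $X(i,1)$ holds for leaves $i$, and $X(i,u)\Rightarrow X(i,2u)\vee X(i,2u+1)$ for non-leaves $u$.
\item $\Delta(i,j)$ holds if $i$ and $j$ have different last bits, and $\Delta$ is invariant under rotating $i$ and $j$ together.
\item $X(i,u)\wedge X(j,v)\wedge\Delta(i,j)\Rightarrow X_*(u,v)$ for leaves $u,v,i,j$.
\end{itemize}
The second half has arrays $Y(u,i)$ and $Y_*(u,v)$, with the conditions:
\begin{itemize}
\item $Y(u,1)$ and $\neg Y(u,\omega)$ hold for leaves $u$, and $Y(u,i)\Rightarrow Y(u,2i)\vee Y(u,2i+1)$ for non-leaves $i$.
\item $Y(u,i)\wedge Y(v,i)\Rightarrow Y_*(u,v)$ for leaves $u,v,i$.
\end{itemize}
The halves share no array. They are joined by one last rule, with a new array $\sigma$:
\begin{equation}\label{eq:join}
X_*(t)+Y_*(t)+\sigma(t)=1\qquad\text{whenever $u$ and $v$ are leaves.}
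\end{equation}

Suppose there is a $0/1$ solution. Descending the binary trees, each leaf $i$ has a leaf $u_i$ with $X(i,u_i)=1$, and each leaf $u$ has a leaf $c(u)\ne\omega$ with $Y(u,c(u))=1$. There are $\omega-1$ possible values of $c$, so $c(u_i)=c(u_j)$ for some leaves $i\ne j$. Then $\Delta(i,j)=1$ and $X_*(u_i,u_j)=Y_*(u_i,u_j)=1$, contradicting \eqref{eq:join}.

For the lower bound, delete $\sigma$ and \eqref{eq:join}, and introduce a variable $z_{uv}\in[0,1]$ for each unordered pair of distinct leaves. For all $t$ in which $u$ and $v$ are leaves, impose
\[
X_*(t)\le z_{uv}\ \text{ and }\ Y_*(t)\le1-z_{uv}\quad\text{if }u\ne v,\qquad\qquad X_*(t)=0\quad\text{if }u=v.
\]
The new system has the form required in Lemma~\ref{lem:GP}, with $L=2^{O(\lambda)}$. Put $\sigma=1-X_*-Y_*$ where $u,v$ are leaves and $\sigma=0$ elsewhere. This is an integral affine map of the new system into $\Pi(\Sigma_\lambda)$.

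If the graph $z$ contains a clique $\{u_i\}$ of size $\omega$, then the first subsystem has a $0/1$ solution. Let $X(i,\cdot)$ indicate the path from $1$ to $u_i$, let $\Delta$ indicate $i\ne j$, and let $X_*$ indicate the edges of the clique. If $z$ is $(\omega-1)$-colourable, then the second subsystem has a $0/1$ solution. Let $Y(u,\cdot)$ indicate the path from $1$ to the colour of $u$, and let $Y_*$ indicate equality of colours.

By Lemmas~\ref{lem:pull}--\ref{lem:Pu}, a refutation of $\Pi(\Sigma_\lambda)$ of size $s$ satisfies $(\log Ls)^C=\Omega(2^{\lambda/2})$. Hence $\log s=2^{\Omega(\lambda)}$.
\end{IEEEproof}

\section{Construction of Networks from Schemes}
In this section, a scheme $\Sigma$ of dimension $m$ is turned into a network. Arrays and rules are stored in small perturbations of uniform matroids, called blocks. The blocks are then joined inside one larger matroid.

\subsection{Blocks and Links}
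Let $h=12m$ and $A=\rng{m}\times\{0,1\}\times\rng{12}$. The \emph{address} of $t\in\{0,1\}^m$ is the $h$-element set
\[
T_t=\{(j,t_j,l):j\in\rng{m},\ l\in\rng{12}\}.
\]
For a subcube $Q$, let $A_Q=\bigcup_{t\in Q}T_t$. We have $|T_t\setminus T_{t'}|\ge12$ for $t\ne t'$, and $|T_t\setminus A_Q|\ge12$ for $t\notin Q$. Each symmetry $\pi$ permutes $A$ in the natural way, with $\pi T_t=T_{\pi t}$.

A set $S\subseteq A$ is \emph{near} $t$ if $|S\setminus T_t|\le2$ and $|T_t\setminus S|\le2$. Then
\begin{equation}\label{eq:near}
S\text{ near }t,\quad S'\text{ near }t',\quad |S\setminus S'|\le2\quad\Longrightarrow\quad t=t',
\end{equation}
because the hypotheses give $|T_t\setminus T_{t'}|\le6$.

A \emph{block} $b$ has a subcube $Q_b$, an integer $R_b$, a set $D_b$, and a list of \emph{states}, which are functions on the subsets of $D_b$. Its ground set $P_b$ is the disjoint union of $D_b$ and a private copy of $A_{Q_b}$. There are two kinds of blocks.

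A \emph{rule block} has $R_b=h+3$ and $D_b=\{\alpha_1,\alpha_2,\alpha_3,\beta_1,\beta_2,\beta_3\}$. It has three states $\nu^1,\nu^2,\nu^3$. Here $\nu^s$ is the nullity function of the matroid on $D_b$ in which the $\beta_j$ are independent, $\alpha_s$ is parallel to $\beta_s$, and the other two $\alpha_j$ are loops. With $Z_j=\{\alpha_j\}\cup\{\beta_l:l\ne j\}$, we have:
\begin{center}
\begin{tabular}{cccc}
$Z$ & $\nu^s(Z)$ & $R_b-|Z|$ & type\\ \hline
$\{\beta_1,\beta_2,\beta_3\}$ & $0$ & $h$ & $0$\\
$\{\alpha_j,\beta_j\}$ & $1$ & $h+1$ & $1$\\
$\{\alpha_1,\alpha_2,\alpha_3\}$ & $2$ & $h$ & $2$\\
$Z_j$ & $0$ if $s=j$, otherwise $1$ & $h$ & Boolean
\end{tabular}
\end{center}

A \emph{plain block} has $D_b=\emptyset$, so each of its states is a number. It has one of the four types in the table. The second column gives its states, and the third gives its value of $R_b$.

Choose a state $\nu_t$ of $b$ for each $t\in Q_b$. For $S\subseteq A_{Q_b}$ and $X\subseteq D_b$, define
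\begin{equation}\label{eq:rb}
r_b(S\cup X)=\min\Bigl\{|S|+|X|,\ R_b,\ \min_{t\in Q_b}\bigl(h+|X|-\nu_t(X)+|S\setminus T_t|\bigr)\Bigr\}.
\end{equation}

\begin{lemma}\label{lem:block}
For every choice of states, $r_b$ is a matroid rank function, and $r_b(V)\ge\min(|V|,h-2)$ for all $V\subseteq P_b$. The term of $t$ can be omitted from \eqref{eq:rb} unless $S$ is near $t$.
\end{lemma}
\begin{IEEEproof}
In every block, $\nu_t(X)\le3$ and $h+|X|-\nu_t(X)\ge\max(R_b-3,h-2)$. This gives the lower bound. If the term of $t$ is less than $|S|+|X|$, then $|T_t\setminus S|<\nu_t(X)\le3$. If it is less than $R_b$, then $|S\setminus T_t|<3$. This proves the last statement.

By \eqref{eq:near}, only one $t$ matters on any given square. Its term is nondecreasing and submodular. Subtracting it from $|S|+|X|$ leaves the nondecreasing function $|S\cap T_t|+\nu_t(X)-h$. Two applications of Lemma~\ref{lem:min} show that $r_b$ is nondecreasing and submodular on the square. It is integer valued and lies between $0$ and cardinality.
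\end{IEEEproof}

For each block, fix a set $B_b\subseteq A_{Q_b}$ of size $R_b$ as follows. Take an address in $A_{Q_b}$ and a free coordinate $j$ of $Q_b$. Replace the twelve elements in coordinate $j$ by six elements $(j,0,l)$ and $6+R_b-h\le9$ elements $(j,1,l)$. Neither $B_b$ nor any image of it under a symmetry is near any point. In particular, $B_b$ is a basis of $r_b$ for every choice of states.

A \emph{link} $\ell=(b,w,Z,\pi)$ consists of a block $b$, a different plain block $w$, a set $Z\subseteq D_b$ and a symmetry $\pi$. We require that $\pi Q_w\subseteq Q_b$, that $R_w=R_b-|Z|$, and that $\nu(Z)$ is a state of $w$ for every state $\nu$ of $b$. We also write $\pi$ for the resulting injection $P_w\to P_b$.

A choice of states for $b$ \emph{induces} the state $\nu_{\pi t}(Z)$ of $w$ at each $t\in Q_w$. For the induced states,
\begin{equation}\label{eq:induce}
r_w(I)=r_b(Z\cup\pi I)-|Z|\qquad\text{for all }I\subseteq P_w.
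\end{equation}
This follows from \eqref{eq:rb}, since $\pi I$ is not near any point outside $\pi Q_w$.

\subsection{The Network}
\noindent\underline{\textbf{CONSTRUCTION 1}}

\noindent\underline{\emph{Step 1:}} For each array $\varphi$, take a Boolean block $[\varphi]$ on the whole cube.

\noindent\underline{\emph{Step 2:}} For each type $\tau\in\{0,1,2\}$, take two blocks $c_\tau,c'_\tau$ of type $\tau$ on the whole cube. Let $\pi$ run through the identity, the cyclic rotation of the coordinates, and the complementation of the first coordinate. For each $\pi$, add a new block $w$ of type $\tau$ on the whole cube, with links $(c_\tau,w,\emptyset,\mathrm{id})$ and $(c'_\tau,w,\emptyset,\pi)$.

\noindent\underline{\emph{Step 3:}} For each rule, take a rule block $b$ on its subcube $Q$. For $j=1,2,3$, add a new Boolean block $w$ on $Q$, with links $(b,w,Z_j,\mathrm{id})$ and $([\varphi_j],w,\emptyset,\pi_j)$. For each of the five sets $Z$ in the first three rows of the table, add a new block $w$ on $Q$ of the type $\tau$ of that row, with links $(b,w,Z,\mathrm{id})$ and $(c_\tau,w,\emptyset,\mathrm{id})$.

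\noindent\underline{\emph{Step 4:}} Put $\kappa=8h$ and $H=2\kappa+h+3$. Give each block $b$ a \emph{key} $K_b$ of $\kappa$ new elements, and take a set $F$ of $\kappa+5$ further elements. Let $E=F\cup\bigcup_b(K_b\cup P_b)$. To \emph{fill} a set means to enlarge it to $H$ elements by adding elements of $F$.

\noindent\underline{\emph{Step 5:}} Form the following statements. For a link $(b,w,Z,\pi)$, write $W=K_b\cup K_w\cup Z$.
\begin{itemize}
\item[(S1)] For each block $b$: $K_b\cup B_b$ spans $P_b$.
\item[(S2)] For each link and each $e\in P_w$: $W+e$ spans $\pi e$, and $W+\pi e$ spans $e$.
\item[(S3)] For each link: $W\cup\pi B_w$, filled, spans $E$.
\item[(S4)] For each $\tau$, fix an address $T$ in $c_\tau$ and $T^-\subseteq T$ of size $h-\tau$. Then $K_{c_\tau}\cup T^-$ spans $T$, and $K_{c_\tau}\cup T^-$, filled, spans $E$.
\end{itemize}

\noindent\underline{\emph{Step 6:}} The network $\N(\Sigma)$ has message set $E$ and a set $G$ of $|E|-H$ coding elements, each with parent set $E$. Whenever a statement says that $S$ spans a set containing $e\notin S$, add the demand $(S\cup G,e)$.

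\medskip
Note that every block lies in a link, and that no two links join the same pair of blocks. Also, $|P_b|\le3h$ for all $b$.

\begin{theorem}\label{thm:embed}
Let $\Sigma$ be a scheme of dimension $m$ with $O(1)$ arrays and rules. Then $\N=\N(\Sigma)$ has order $O(m)$ and $O(m)$ demands. Moreover:
\begin{itemize}
\item[(i)] If $\N$ is matroidal, then $\Sigma$ has a $0/1$ solution.
\item[(ii)] There is an integral affine map from $\Pi(\Sigma)$ into $\Pi_1(\N)$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
There are $O(1)$ blocks and links, and each contributes $O(m)$ elements and demands.

\medskip\noindent\underline{\emph{Proof of (i).}}
Let $\rho$ be an integer point of $\Pi_1(\N)$, and put $r(S)=\rho(S\mid G)$ for $S\subseteq E$. This is a matroid of rank at least $|E|-|G|=H$ in which (S1)--(S4) hold. Hence every filled set in these statements is a basis. For $S\subseteq P_b$, let $n_b(S)=|S|-r(S\mid K_b)$.

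We use the following fact. If $V\subseteq W$ and $r(P\mid V)\le r(P\mid W)$, then $r(I\mid V)=r(I\mid W)$ for all $I\subseteq P$. Indeed, $r(P\mid V)=r(I\mid V)+r(P\mid V\cup I)$, and neither term increases when $V$ is replaced by $W$.

Consider a link $(b,w,Z,\pi)$. By (S2), $r(I\mid W)=r(\pi I\mid W)$ for all $I\subseteq P_w$. By (S3), $r(Z\mid K_b)=|Z|$ and $r(\pi P_w\mid W)\ge R_w$. By (S1),
\[
r(P_w\mid K_w)\le R_w,\qquad r(\pi P_w\mid K_b\cup Z)\le R_b-|Z|=R_w.
\]
Applying the fact twice gives $r(I\mid K_w)=r(\pi I\mid K_b\cup Z)$. Equivalently,
\begin{equation}\label{eq:copy}
n_w(I)=n_b(Z\cup\pi I)\qquad\text{for all }I\subseteq P_w.
\end{equation}

By \eqref{eq:copy} and Step~2, the function $t\mapsto n_{c_\tau}(T_t)$ is invariant under rotation and under complementing the first coordinate. These generate a transitive group, so the function is constant. By (S4), its value is $\tau$.

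Now let $b$ be a rule block and $t\in Q_b$. By \eqref{eq:copy} and Step~3, $n_b(T_t\cup Z)$ has the value shown in the table for each $Z$ in the first three rows. The first row shows that $T_t$ is independent after contracting $K_b$. So $X\mapsto n_b(T_t\cup X)$ is the nullity function on $D_b$ after contracting $K_b\cup T_t$.

In this minor, the $\beta_j$ are independent, each $\alpha_j$ is a loop or parallel to $\beta_j$, and the $\alpha_j$ together have rank $1$. Hence exactly one $\alpha_j$ is not a loop, and exactly one $j$ has $n_b(T_t\cup Z_j)=0$. By \eqref{eq:copy}, $n_b(T_t\cup Z_j)=n_{[\varphi_j]}(T_{\pi_jt})$. Setting $\varphi(t)=1$ if $n_{[\varphi]}(T_t)=0$, and $\varphi(t)=0$ otherwise, therefore solves $\Sigma$.

\medskip\noindent\underline{\emph{Proof of (ii).}}
We build a matroid on $E$ for each link, and then patch together the averages of these matroids.

\smallskip\emph{1) Local functions.} Let $\Omega_b=K_b\cup P_b$, and for $\ell=(b,w,Z,\pi)$ let $\Omega_\ell=\Omega_b\cup\Omega_w$. Given states for $b$, define for $U\subseteq E$
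\begin{align*}
f_b(U)&=\kappa+r_b(U\cap P_b)+|U\setminus\Omega_b|,\\
f_\ell(U)&=2\kappa+r_b\bigl(Z\cup(U\cap P_b)\cup\pi(U\cap P_w)\bigr)+|U\setminus\Omega_\ell|,\\
g_b(U)&=\min\{|U|,H,f_b(U)\},\\
g_\ell(U)&=\min\{|U|,H,f_b(U),f_w(U),f_\ell(U)\}.
\end{align*}
In $g_\ell$, the function $f_w$ is computed from the states induced by $b$. Each $f$ is nondecreasing and submodular, with increments at most $1$.

\smallskip\emph{2) Separation.} Call a block $b$ or a link $\ell$ \emph{active} at $U$ if, respectively,
\begin{align*}
&|U\cap\Omega_b|\ge\kappa+h-1\quad\text{and}\quad|U\setminus\Omega_b|\le\kappa+4,\\
&|U\cap\Omega_\ell|>2\kappa\quad\text{and}\quad|U\setminus\Omega_\ell|\le h+2.
\end{align*}
These conditions do not involve the states.

If $f_\ell(U)<\min(|U|,H)$, then $\ell$ is active at $U$ by the definition of $f_\ell$. If $f_b(U)<\min(|U|,H)$, then $U\cap P_b$ is dependent, so its rank is at least $h-2$ by Lemma~\ref{lem:block}. It follows that $b$ is active at $U$. Thus the term of an inactive block or link can be dropped from $g_b$ and $g_\ell$.

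Since $|P_b|\le3h$, the set $U$ contains at least $\kappa-6h=2h$ elements of each key of an active block or link. We say that a link $\ell$ and its two blocks \emph{belong to} $\ell$. We claim:
\begin{itemize}
\item[($*$)] On any square, at most one block is active, and all active blocks and links belong to one link.
\end{itemize}
Let $U,U'$ lie in a square, so that they differ in at most two elements. If $b$ is active at $U$ and $b'\ne b$ at $U'$, then $\kappa+h-1\le|U\setminus\Omega_{b'}|\le\kappa+6$, which is false. If $\ell$ is active at $U$, then $U'$ has at most $h+4<2h$ elements outside $\Omega_\ell$. So anything active at $U'$ has all its keys in $\Omega_\ell$ and belongs to $\ell$, as no other link joins the same two blocks. This proves ($*$).

\smallskip\emph{3) Each $g_\ell$ is a matroid of rank $H$.} The functions $f_b-f_\ell$ and $f_w-f_\ell$ are nondecreasing. For the first, adding $e\in P_b$ increases $f_b$ at least as much as $f_\ell$, by submodularity of $r_b$. Adding $e\in K_b$ changes neither, and adding any other element increases $f_b$ by $1$. For the second, the same argument applies with \eqref{eq:induce}.

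The functions $|U|-f_b$, $|U|-f_w$ and $|U|-f_\ell$ are also nondecreasing. Hence, for $d\in\{b,w\}$, so is $\min(|U|,f_d)-f_\ell$. By Lemma~\ref{lem:min}, $\min\{|U|,f_d,f_\ell,H\}$ is nondecreasing and submodular. By ($*$), $g_\ell$ agrees with one of these two functions on each square, so it is a matroid rank function. Nothing is active at $E$, since $|F|=\kappa+5$. Therefore $g_\ell(E)=H$.

\smallskip\emph{4) Each value depends on one state.} By Lemma~\ref{lem:block} and \eqref{eq:near}, $g_b(U)$ depends on the state at no more than one point, and this point is determined by $U$. The same holds for $g_\ell(U)$. Indeed, at most one of $f_b,f_w$ is needed at $U$. By \eqref{eq:induce}, the remaining terms evaluate $r_b$ on at most two sets, one contained in the other. By \eqref{eq:near}, their parts in $A$ cannot be near different points.

\smallskip\emph{5) The statements hold locally.} Take a statement that $S$ spans $e\notin S$. Let $\ell=(b,w,Z,\pi)$ be its link, or any link containing its block. We show that $g_\ell(S+e)=g_\ell(S)$ for every choice of states.

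In all four cases, $S\cap P_b$ and $S\cap P_w$ are independent in their blocks, by Lemma~\ref{lem:block} and \eqref{eq:rb}. So $f_b(S)$ and $f_w(S)$ are at least $|S|$. In (S2) and (S3), $f_\ell(S)=|S|$. In (S1) and (S4), $|S\cap\Omega_\ell|<2\kappa$, so $f_\ell(S)>|S|$. Since $|S|\le H$, we get $g_\ell(S)=|S|$.

If $S$ is filled, then $|S|=H$ and we are done. Otherwise, one of the terms of $g_\ell(S+e)$ equals $|S|$. It is the term of the block of the statement in (S1) and (S4), and it is $f_\ell$ in (S2).

\smallskip\emph{6) The affine map.} Given a point of $\Pi(\Sigma)$, assign to each block $b$ and $t\in Q_b$ a distribution on the states of $b$:
\begin{itemize}
\item The block $[\varphi]$ has state $0$ with probability $\varphi(t)$.
\item A rule block has state $\nu^s$ with probability $\varphi_s(\pi_st)$.
\item The $j^{\text{th}}$ Boolean block added for a rule has state $0$ with probability $\varphi_j(\pi_jt)$.
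\item Every other block has only one state.
\end{itemize}
All probabilities are integral affine functions of the point. Along every link, the distribution of $b$ at $\pi t$ induces the distribution of $w$ at $t$.

For a function $g$ on the subsets of $E$, define
\[
\widehat g(U\cup G')=\min\{|U|+|G'|,\ g(U)+|G|\}\qquad(U\subseteq E,\ G'\subseteq G).
\]
If $g$ is a matroid rank function of rank $H$, then $\widehat g$ is a matroid rank function by Lemma~\ref{lem:min}. In it, $E$ is a basis and $\widehat g(U\cup G)=g(U)+|G|$.

Let $g_0(U)=\min(|U|,H)$. With the states of a block drawn independently from their distributions, put
\[
\rho(U\cup G')=\begin{cases}
\mathbb{E}\,\widehat g_\ell(U\cup G')&\text{if a link $\ell$ is active at $U$},\\
\mathbb{E}\,\widehat g_b(U\cup G')&\text{if no link is active at $U$ but a block $b$ is},\\
\widehat g_0(U\cup G')&\text{otherwise}.
\end{cases}
\]
This is well defined by ($*$). By 4), each expectation is an integer combination of the probabilities at one point. So $\rho$ is an integral affine function of the point of $\Pi(\Sigma)$.

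If everything active at $U$ belongs to $\ell=(b,w,Z,\pi)$, then
\begin{equation}\label{eq:patch}
\rho(U\cup G')=\mathbb{E}\,\widehat g_\ell(U\cup G').
\end{equation}
This is immediate unless $w$ alone is active. In that case, $g_\ell(U)$ equals $g_w(U)$ computed from the induced states. It depends on a single induced state, whose distribution is the one assigned to $w$. So \eqref{eq:patch} holds here too.

By ($*$) and \eqref{eq:patch}, on each square of $E\cup G$ the function $\rho$ agrees with an average of matroid rank functions $\widehat g_\ell$. Hence $\rho$ is nondecreasing and submodular, vanishes on $\emptyset$, and is at most $1$ on single elements. Nothing is active at $E$, so $\rho(E)=\rho(E\cup G)=|E|$.

Finally, consider a demand $(S\cup G,e)$, and choose $\ell$ as in 5). The set $S+e$ has at most one element in keys outside $\Omega_\ell$. So everything active at $S$ or $S+e$ belongs to $\ell$. Now 5) and \eqref{eq:patch} give $\rho(e\mid S\cup G)=0$. Thus $\rho\in\Pi_1(\N)$.
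\end{IEEEproof}

\section{Vector Linearly Solvable Networks without Short Refutations}
In this section, $\N=\N(\Sigma_\lambda)$, with messages $E$ and coding elements $G$. By Theorem~\ref{thm:embed} and Lemmas~\ref{lem:pull} and \ref{lem:scheme}, $\N$ is not matroidal, and every refutation of $\Pi_1(\N)$ has size $2^{2^{\Omega(\lambda)}}$. We now add parts to $\N$ which make it solvable in higher dimensions and keep this lower bound.

A \emph{regulator} with parameter $d$ has new messages $y,y_1,\dots,y_d$. It has a coding element $o$ with parents $y_1,\dots,y_d$, coding elements $p_j$ with parents $y,y_j$, and demands $(\{p_j,o\},y_j)$, for $j\in\rng{d}$. To \emph{regulate} a coding element $c$ of the network, add $y$ to its parents and add the demands $(\{p_j,c\},y)$ for all $j$. The elements $y_j,o,p_j$ are not used as parents of anything else.

\begin{lemma}\label{lem:reg}
Let $\mu=\lfloor k/d\rfloor$. Every integer point of the rank polytope in dimension $k$ satisfies $\rho(c\mid y)\le\mu$ for all regulated $c$. Conversely, the demands of the regulator can be met by routing in dimension $k$, leaving $\mu$ coordinates of each regulated element free.
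\end{lemma}
\begin{IEEEproof}
Write $I(e;x)=\rho(e)-\rho(e\mid x)$. Since the messages are independent and have rank $k$, submodularity gives $\sum_xI(e;x)\le\rho(e)\le k$, where $x$ runs through any set of messages.

Suppose that $e$ and $e'$ are spanned by two sets of messages which meet only in $x$, and that $\{e,e'\}$ spans $x$. The two sets are independent given $x$. Hence
\[
\rho(e)+\rho(e')\ge\rho(\{e,e'\})=k+\rho(e\mid x)+\rho(e'\mid x),
\]
that is, $I(e;x)+I(e';x)\ge k$. This applies to $p_j,o$ with $x=y_j$, and to $p_j,c$ with $x=y$. Therefore
\[
I(o;y_j)\ge k-I(p_j;y_j)\ge I(p_j;y)\ge k-I(c;y)\ge\rho(c\mid y).
\]
Summing over $j$ gives $d\,\rho(c\mid y)\le k$.

For the converse, let $o$ carry the first $\mu$ coordinates of each $y_j$. Let $p_j$ carry the other coordinates of $y_j$ and the first $\mu$ coordinates of $y$. Let $c$ carry the other $k-\mu$ coordinates of $y$.
\end{IEEEproof}

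Both of the following proofs extend a point $\rho\in\Pi_1(\N)$ in the same way. Each element of the new network is assigned some formal coordinates and at most one element of $\N$. We then put
\begin{equation}\label{eq:extend}
\rho'(S)=\rho(\text{elements of $\N$ assigned to }S)+|\text{coordinates assigned to }S|.
\end{equation}
This function is nondecreasing and submodular, and it is an integral affine function of $\rho$.

\begin{theorem}\label{thm:k}
For every $k\ge1$ there is an $\varepsilon>0$ such that, for infinitely many $n$, some network $\N_k$ of order $n$ with $O(n)$ demands has the following properties:
\begin{itemize}
\item It has a routing solution in every dimension greater than $k$.
\item It is not $k$-polymatroidal.
\item Every refutation of $\Pi_k(\N_k)$ has size at least $2^{2^{\varepsilon n}}$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Add to $\N$ two regulators, with parameters $k$ and $k+1$. Let $y$ and $y'$ be the messages which they add to parent sets. Regulate every $g\in G$ by the first regulator.

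For each $x\in E$, add $3k+1$ coding elements with parent $x$. Regulate $k$ of them by the first regulator and the other $2k+1$ by the second. Call one of the first kind $\widehat x$, and let $\Lambda_x$ be the set of the remaining $3k$. Replace each demand $(S,x)$ of $\N$ by $(S\cup\Lambda_x,x)$, and add the demand $(\Lambda_x+\widehat x,x)$. This is $\N_k$. Its order and its number of demands are $\Theta(\lambda)$.

In a dimension $k'>k$, the elements of the second kind in $\Lambda_x$ have $(2k+1)\lfloor k'/(k+1)\rfloor\ge k'$ free coordinates. They can carry all of $x$, which gives a routing solution.

Suppose $\rho$ is an integer point of $\Pi_k(\N_k)$. Let $\Lambda=\bigcup_x\Lambda_x$, and put $r(S)=\rho(S\mid\Lambda+y+y')$. By Lemma~\ref{lem:reg}, given $y$ and $y'$, an element regulated by the first regulator has rank at most $1$, and one regulated by the second has rank $0$. Hence $r(g)\le1$ for $g\in G$, and $r(x)\le r(\widehat x)\le1$ for $x\in E$. Also,
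\[
r(E)\ge\rho(E\mid\{y,y'\})-\rho(\Lambda\mid\{y,y'\})\ge k|E|-(k-1)|E|=|E|.
\]
All dependencies of $\N$ hold in $r$. So $r$, restricted to $E\cup G$, makes $\N$ matroidal, which is a contradiction.

Now let $\rho\in\Pi_1(\N)$. Assign coordinates according to the routing of Lemma~\ref{lem:reg} in dimension $k$. This leaves one free place in each element regulated by the first regulator. Assign to each message $x\in E$ the element $x$ of $\N$ and $k-1$ new coordinates. Put these coordinates into the free places of the $k-1$ elements of the first kind in $\Lambda_x$. Put the element $x$ into the free place of $\widehat x$, and the element $g$ into that of each $g\in G$.

In \eqref{eq:extend}, every element then has rank at most $k$, and the messages are independent of rank $k$. Every dependency holds both for the coordinates and for the elements of $\N$. So $\rho'\in\Pi_k(\N_k)$, and Lemma~\ref{lem:pull} gives the lower bound.
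\end{IEEEproof}

For the last result, we recall Algorithm~1 of \cite{MR}. Let $\D$ be a discrete polymatroid with rank function $\rho$. The set $\mathcal{D}_e(\D)$ consists of the nonnegative integer vectors $u\notin\D$ with $u_e=1$ and $u_i\le\rho(i)$ for all $i$. The set $\mathcal{C}_e(\D)$ consists of those $u\in\mathcal{D}_e(\D)$ with $u-\epsilon_e\in\D$ which are minimal in $\mathcal{D}_e(\D)$, both componentwise and in support.

The algorithm takes as messages the support of a vector of $\D$ whose nonzero entries all equal $\rho_{max}(\D)$, with this support as large as possible. It then adds coding elements as long as it can, followed by any number of demands. Each dependency $(S,e)$ which it uses must have $S+e$ equal to the support of a vector in $\mathcal{C}_e(\D)$.

\begin{theorem}\label{thm:alg}
There is an $\varepsilon>0$ such that, for infinitely many $n$, some network $\N_*$ of order $n$ with $O(n)$ demands has the following properties:
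\begin{itemize}
\item For every finite field $\mathbb{F}_q$, it is an output of Algorithm~1 of \cite{MR} on a discrete polymatroid $\D$ on $\rng{n}$ which is representable over $\mathbb{F}_q$ and has $\rho_{max}(\D)=2$. In particular, it has a two-dimensional linear solution over $\mathbb{F}_q$.
\item It is not matroidal.
\item Every refutation of $\Pi_1(\N_*)$ has size at least $2^{2^{\varepsilon n}}$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Starting from $\N$, give each $g\in G$ a new message $x_g$ as an additional parent. Add two regulators, both with parameter $2$. For each demand $(S,x)$ of $\N$, add coding elements $c_1,c_2$ with parents $S+x$, and regulate $c_a$ by the $a^{\text{th}}$ regulator. Replace the demand by $(S+c_1+c_2,x)$. This is $\N_*$. Since $\N$ has $O(\lambda)$ demands, the order and the number of demands of $\N_*$ are $\Theta(\lambda)$.

Suppose $\N_*$ is matroidal. Contract all the new messages. By Lemma~\ref{lem:reg}, every $c_a$ becomes a loop, while $E$ stays independent. The restriction to $E\cup G$ then makes $\N$ matroidal, which is a contradiction.

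Given $\rho\in\Pi_1(\N)$, assign each element of $E\cup G$ to itself and one new coordinate to each $x_g$. For the regulators and the regulated elements, use the routing of Lemma~\ref{lem:reg} in dimension $1$. Then \eqref{eq:extend} is a point of $\Pi_1(\N_*)$, and Lemma~\ref{lem:pull} gives the lower bound.

It remains to define $\D$. Give each message $x$ two independent basis vectors $x^1,x^2$ over $\mathbb{F}_q$. For $g\in G$, put $g^a=x_g^a+\sum_{x\in E}x^a$. The vectors $e^a$, for $e\in E\cup G$ and for the messages $e$ of the regulators, again form a basis of the whole space. Represent each such $e$, and each $x_g$, by the span of its two vectors. With $y,y_1,y_2$ denoting the messages of the relevant regulator, represent the other elements by
\[
V_o=\langle y_1^1,\,y_2^1\rangle,\qquad V_{p_j}=\langle y_j^2,\,y^1\rangle,\qquad V_{c_a}=\Bigl\langle y^2,\ x^a+\sum_{e\in S}e^a\Bigr\rangle,
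\]
where $(S,x)$ is the demand for which $c_a$ was added. Let $\D$ be the discrete polymatroid of these two-dimensional subspaces, with rank function $\rho$.

For every dependency $(S,e)$ of $\N_*$, the subspaces in $S$ form a direct sum containing $V_e$, and each summand is needed to express $V_e$. For parent sets and for the demands of the regulators, this is read off from the formulas above. For a demand $(S+c_1+c_2,x)$, the sum has the basis formed by the $e^a$ with $e\in S$, the two vectors $x^a+\sum_{e\in S}e^a$, and one vector $y^2$ from each regulator. Expressing $x^1$ and $x^2$ in this basis uses every summand.

Fix a dependency $(S,e)$, and let $u=\epsilon_e+2\sum_{s\in S}\epsilon_s$. Then $u-\epsilon_e\in\D$ and $u\in\mathcal{D}_e(\D)$. Let $u'\in\mathcal{D}_e(\D)$ have its support in $S+e$. Some subset of $S+e$ violates the rank bound for $u'$. It contains $e$, since subsets of $S$ have full rank. Writing it as $S'+e$, we get
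\[
2|S'|\le\rho(S'+e)<1+\sum_{s\in S'}u'_s\le2|S'|+1.
\]
So $S'$ spans $e$, which forces $S'=S$ and $u'=u$. Hence $u\in\mathcal{C}_e(\D)$.

Finally, the vector with entry $2$ on each message and $0$ elsewhere is a basis vector of $\D$. The algorithm may therefore choose these messages, add the coding elements in order, and then add the demands of $\N_*$.
\end{IEEEproof}

\section{Discussion}
It was shown that, for fixed $k$, the worst-case size of a refutation of a network of order $n$ is $2^{2^{\Theta(n)}}$. By comparison, a network of order $n$ has at most $q^{k^2n^2}$ choices of global encoding matrices in dimension $k$ over $\mathbb{F}_q$. So for a fixed field, arguing from the rank axioms and integrality can take exponentially more cases than listing every linear code. The lower bounds also hold if the unknowns are the ranks of all sets of edges, since mapping each edge to its element is an integral affine map.

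The bounds concern refutations as defined in Section~II. They do not cover arguments which adjoin new elements, appeal to symmetry, or use inequalities valid only for representable discrete polymatroids. Our own proof that the networks are not $k$-polymatroidal is short because it reasons about exponentially many sets at once. The best constant in the top exponent has not been determined.

\end{document}
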